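\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}

\title{The Price of Universality for Tensor Methods\\ Is the Logarithm of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex functions on the Euclidean space $\R^n$ whose $p$th derivative ($p\geq2$) is $\nu$-H\"older continuous with constant $H$. Let $R$ be the distance from the starting point to the solution set, $\epsilon$ the target accuracy, and $K=\max\{1,HR^{p+\nu}/\epsilon\}$. When $\nu$ and $H$ are known, $\mathcal{O}(K^{2/[3(p+\nu)-2]})$ calls of the oracle suffice in every dimension. We prove that a universal method, which is given $\epsilon$ but not $\nu$, $H$ or $R$, admits no bound in terms of $p$ and $K$ alone. Even if it is randomized, it needs at least $\log_2n-1$ calls in expectation on some problem that a nonuniversal method solves in one step. This is sharp: we construct a deterministic universal method that needs at most $\log_2n+\mathcal{O}(K^{2/[3(p+\nu)-2]})$ calls. If $H=1$ is known but the exponent is not, the complexity for $K=1$ is of order $1+\min\{\log n,\log\log(1/\epsilon)\}$ for small $\epsilon$. The hidden constants depend only on $p$. We count calls of the oracle, and not the cost of the auxiliary problems.
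\end{abstract}

\section{Introduction}

\subsection{Motivation}
In \cite{GN}, Grapiglia and Nesterov extended the tensor methods of \cite{NP,NES21} to convex functions with $\nu$-H\"older continuous $p$th derivatives. Their accelerated scheme needs $\mathcal{O}(\epsilon^{-1/(p+\nu)})$ iterations if $\nu$ is known. Its universal version, which uses neither $\nu$ nor the H\"older constant, needs $\mathcal{O}(\epsilon^{-p/[(p+1)(p+\nu-1)]})$ iterations. They also gave a lower bound of order $\epsilon^{-2/[3(p+\nu)-2]}$ for methods satisfying a span condition. For $\nu=1$, this order is necessary in high dimension for all deterministic methods \cite{ASS} and for all randomized ones \cite{DORN}.

Adaptation has two costs in the estimates of \cite{GN}. The first is the worse power of $\epsilon$. The second is the dependence on an initial guess $H_0$ of the regularization constant. A guess that is too large enters the iteration bound polynomially, and one that is too small adds a term of order $\log(1/H_0)$ to the number of calls of the oracle \cite[Lemma 4.4 and Theorem 4.5]{GN}.

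Later work has dealt mainly with the power of $\epsilon$. With known parameters, the optimal power is attained by schemes of Monteiro--Svaiter type \cite{MS,SJM,KG,CHJJS}. The result closest to ours is due to Carmon, Hausler, Jambulapati, Jin and Sidford \cite{CHJJS}. For $p=2$, their method makes the optimal number of Hessian evaluations without knowing $\nu$ or the H\"older constant. It still starts from a guess, and spends additional gradient evaluations to correct it. See \cite{AGA} for a recent parameter-free second-order scheme. Lower bounds for adaptation are known in stochastic optimization \cite{CH24}. However, the high-order lower bounds quoted above already hold when all parameters are known, so they do not separate universal from nonuniversal methods.

Here we ask whether the second cost can be removed as well. Can a universal method have a bound that depends only on $p$, $\nu$ and the dimensionless ratio $HR^{p+\nu}/\epsilon$, as nonuniversal methods do? We show that it cannot, and we determine what must be added. Let $p\geq2$ and $K=\max\{1,HR^{p+\nu}/\epsilon\}$, and let all methods be given $\epsilon$. There are three results.
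\begin{enumerate}
\item Every randomized method that knows neither $H$ nor $R$ needs at least $\log_2n-1$ calls in expectation on some function on $\R^n$ for which $HR^{p+\nu}/\epsilon$ is as small as we like (Theorem \ref{thm:low}). This holds for every local oracle, and even if $\nu$ is known.
\item One deterministic method, which uses no initial guess, needs at most
\[
\log_2n+C_pK^{\frac{2}{3(p+\nu)-2}}
\]
calls, simultaneously for all $\nu\in[0,1]$ (Theorem \ref{thm:up}). Here $C_p$ depends only on $p$. Thus, for bounded $K$, the complexity of universal minimization is $\log_2n$ up to an additive constant.
\item Ignorance of the exponent is enough to cause a loss. If $H=1$ is given but $\nu$ and $R$ are not, then for $K=1$ and $\epsilon\leq1/2$ the complexity is $1+\min\{\log_2n,\log_2\log_2(1/\epsilon)\}$ up to factors depending on $p$ (Corollaries \ref{cor:nuup} and \ref{cor:nulow}). With $\nu$ given, one step suffices.
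\end{enumerate}

The second result may be unexpected, since the unknown scale $R$ ranges over a half-line. It rests on a property of Taylor polynomials of convex functions (Lemma \ref{lem:orth}). Follow the minimizer of such a polynomial over a growing ball, for as long as the polynomial is an accurate model. Each time the slope drops by a large factor and the radius then grows by a large factor, the minimizer turns to a direction almost orthogonal to the earlier ones. This can happen only $\mathcal{O}(n)$ times. Hence one call of the oracle leaves $\mathcal{O}(n)$ candidate scales, and bisection selects among them. A phenomenon of the same kind is known for the central path of a linear program \cite{VY}. Bisection over scales is used for parameter-free methods in \cite{CH22,CHJJS}, where its cost depends on the quality of a guess.

\subsection{Contents}
Section 2 specifies the problem and the measure of complexity. Section 3 gives tensor schemes that work once a rough estimate of the radius is available. Section 4 shows how to find such an estimate. The lower bounds are proved and discussed in Section 5. Three technical lemmas are deferred to Appendix A.

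\subsection{Notations and Generalities}
We work in $\R^n$ with the standard inner product and norm, and the starting point is the origin. Any other known Euclidean norm and starting point reduce to this case by a change of variables. We write $B(r)=\{x:\|x\|\leq r\}$, and $\Pi_r$ for the projection onto $B(r)$. The $i$th derivative $D^if(x)$ is measured in the norm $\max_{\|h\|\leq1}|D^if(x)[h]^i|$. The Taylor polynomial of $f$ at $x$ is
\[
\Phi_{x,p}(y)=f(x)+\sum_{i=1}^p\frac1{i!}D^if(x)[y-x]^i .
\]
A point $z$ of a convex set $S$ is \emph{stationary} for a function $G$ on $S$ if $\la\nabla G(z),x-z\ra\geq0$ for all $x\in S$. The symbol $C_p$ denotes constants, at least $1$, that depend only on $p$ and may differ between formulas.

\section{Problem Statement}

Fix an integer $p\geq2$. We want to minimize a convex, $p$-times differentiable function $f:\R^n\to\R$ that attains its minimum $f^*$. Let $x^*$ be its minimizer of least norm. An \emph{$\epsilon$-solution} is a point $x$ with $f(x)-f^*\leq\epsilon$. As in \cite{GN}, smoothness is described by
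\[
H_{f,p}(\nu)=\sup_{x\neq y}\frac{\|D^pf(x)-D^pf(y)\|}{\|x-y\|^\nu},\qquad\nu\in[0,1].
\]
For each $\nu$ with $H_{f,p}(\nu)<+\infty$, we put
\[
q=p+\nu,\qquad\beta=\frac2{3q-2},\qquad K_\nu(f,\epsilon)=\frac{H_{f,p}(\nu)\|x^*\|^q}{\epsilon}.
\]
We use the standard estimates (see \cite[Section 2]{GN})
\begin{equation}\label{eq:taylor}
|f(y)-\Phi_{x,p}(y)|\leq\frac{H_{f,p}(\nu)}{p!}\|y-x\|^q,\qquad
\|\nabla f(y)-\nabla\Phi_{x,p}(y)\|\leq\frac{H_{f,p}(\nu)}{(p-1)!}\|y-x\|^{q-1},
\end{equation}
usually without the factorials.

A method calls the oracle at a sequence of \emph{test points}. Each test point is a function of the previous answers and, for a randomized method, of a random seed independent of $f$. In the upper bounds, the oracle returns $f(x),\ldots,D^pf(x)$. The lower bounds hold for every \emph{local} oracle, meaning one that gives the same answer at $x$ for functions that coincide in a neighborhood of $x$.

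We denote by $T_\epsilon(f)$ the number of calls up to and including the first call at an $\epsilon$-solution. A method that returns an untested point is covered by adding one call. As in \cite{GN}, we do not require a stopping rule. A method is \emph{universal} if its input consists only of $n$, $p$ and $\epsilon$.

In Sections 3 and 4 we use the following assumption. The numbers in it serve only for the analysis.
\begin{itemize}
\item[\textbf{H1}] The numbers $\nu\in[0,1]$, $H>0$ and $R>0$ satisfy $H_{f,p}(\nu)\leq H$, $\|x^*\|\leq R$ and $K\equiv HR^q/\epsilon\geq1$.
\end{itemize}
The level sets of $f$ need not be bounded.

\section{Tensor schemes with an estimate of the radius}

We begin with a scheme that minimizes $f$ over a given ball without using $\nu$ or $H$. It is assembled from known ideas: acceleration of steps restricted to small balls \cite{BALL}, contracted models \cite{DN}, and the damping of \cite{CHJJS}. Damped steps are counted as in \cite[Lemma 2.2]{DORN}. We give a full proof because we need a bound with no term that depends on an initial guess.

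\begin{mdframed}
\noindent\textbf{Algorithm 1. Accelerated Tensor Method on a Ball}\\[0.15cm]
\textbf{Step 0.} Given $r>0$ and $\epsilon>0$, set $N:=1$.\\
\textbf{Step 1.} Set $x_0=v_0=0$, $A_0=0$, $d=r/\sqrt N$, $\tau=\frac1N(2r^2/\epsilon)^{1/(p+1)}$ and $t:=0$.\\
\textbf{Step 2.} Set $\hat A_t=(A_t^{1/(p+1)}+\tau)^{p+1}$, $a_t=\hat A_t-A_t$ and $\gamma_t=a_t/\hat A_t$. Call the oracle at $y_t=(1-\gamma_t)x_t+\gamma_tv_t$. Find $w_t$ and $\theta_t\in(0,1]$ such that, with $u_t=(1-\gamma_t)x_t+\gamma_tw_t$,
\[
w_t=\Pi_r\big(v_t-\theta_ta_t\nabla\Phi_{y_t,p}(u_t)\big),\qquad\|w_t-v_t\|\leq d,
\]
and $\|w_t-v_t\|=d$ if $\theta_t<1$.\\
\textbf{Step 3.} Call the oracle at $u_t$. If $a_t\|\nabla f(u_t)-\nabla\Phi_{y_t,p}(u_t)\|>d/2$, set $N:=2N$ and return to Step 1.\\
\textbf{Step 4.} Set $A_{t+1}=A_t+\theta_ta_t$,
\[
x_{t+1}=\frac{(1-\theta_t)A_tx_t+\theta_t\hat A_tu_t}{A_{t+1}},\qquad v_{t+1}=\Pi_r\big(v_t-\theta_ta_t\nabla f(u_t)\big).
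\]
\textbf{Step 5.} If $A_{t+1}\geq2r^2/\epsilon$, call the oracle at $x_{t+1}$ and stop. Otherwise, increase $t$ by one and return to Step 2.
\end{mdframed}

By Lemma \ref{lem:A1}, Step 2 only requires a stationary point of
\[
w\mapsto\hat A_t\Phi_{y_t,p}\big((1-\gamma_t)x_t+\gamma_tw\big)+\tfrac12\|w-v_t\|^2
\]
on the compact set $\{w\in B(r):\|w-v_t\|\leq d\}$. This auxiliary problem is allowed to be nonconvex.

\begin{theorem}\label{thm:ball}
Let $H_{f,p}(\nu)\leq H$. Then Algorithm 1 stops after at most $C_p[1+(Hr^q/\epsilon)^\beta]$ calls of the oracle. At its last test point, the value of $f$ is at most $\min_{B(r)}f+\epsilon/2$.
\end{theorem}

\begin{proof}
Consider a run with a fixed value of $N$. All its points lie in $B(r)$. Let $\bar x$ minimize $f$ over $B(r)$, and put
\[
E_t=A_t(f(x_t)-f(\bar x))+\tfrac12\|v_t-\bar x\|^2\geq0 .
\]
Suppose that iteration $t$ reaches Step 4. Since $\hat A_tu_t=A_tx_t+a_tw_t$, convexity gives
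\begin{align*}
A_{t+1}f(x_{t+1})-A_tf(x_t)-\theta_ta_tf(\bar x)
&\leq\theta_t\big[\hat A_tf(u_t)-A_tf(x_t)-a_tf(\bar x)\big]\\
&\leq\theta_ta_t\la\nabla f(u_t),w_t-\bar x\ra .
\end{align*}
By Lemma \ref{lem:A2} and the test in Step 3, it follows that
\begin{equation}\label{eq:energy}
E_{t+1}\leq E_t+\tfrac18d^2-\tfrac12\|w_t-v_t\|^2 .
\end{equation}
Every iteration starts with $A_t^{1/(p+1)}<N\tau$. This quantity never decreases, and it increases by $\tau$ when $\theta_t=1$. So at most $N$ completed iterations have $\theta_t=1$. By (\ref{eq:energy}), each of them adds at most $d^2/8$ to $E_t$, while each of the others subtracts at least $3d^2/8$. Since $E_0\leq Nd^2/2$, at most $5N/3$ completed iterations have $\theta_t<1$, and $E_t\leq5r^2/8$ throughout. Hence the run has at most $4N$ iterations, including an interrupted one. If it stops in Step 5, then $f(x_{t+1})-f(\bar x)\leq E_{t+1}/A_{t+1}\leq\epsilon/2$.

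It remains to bound $N$. Put $b=\hat A_t^{1/(p+1)}\leq2N\tau$. Then $a_t\leq(p+1)\tau b^p$. Since $0\leq p+1-q\leq1$,
\[
a_t\gamma_t^{q-1}=\frac{a_t^q}{\hat A_t^{q-1}}\leq(p+1)^q\tau^qb^{p+1-q}\leq4(p+1)^q\frac{r^2}{\epsilon N^q}.
\]
Using $\|u_t-y_t\|\leq\gamma_td$ and (\ref{eq:taylor}), we obtain
\[
a_t\|\nabla f(u_t)-\nabla\Phi_{y_t,p}(u_t)\|\leq a_t\gamma_t^{q-1}Hd^{q-1}\leq4(p+1)^q\frac{Hr^q}{\epsilon}N^{-1/\beta}d .
\]
Thus no run with $N\geq\bar N\equiv[8(p+1)^qHr^q/\epsilon]^\beta$ is interrupted, and the last value of $N$ is at most $\max\{1,2\bar N\}$. The total number of calls is at most $16\max\{1,2\bar N\}+1$.
\end{proof}

For the unconstrained problem, we let the radius grow.

\begin{mdframed}
\noindent\textbf{Algorithm 2. Tensor Method with Growing Radius}\\[0.15cm]
\textbf{Step 0.} Given $r>0$ and $\epsilon>0$, set $i:=0$.\\
\textbf{Step 1.} Run Algorithm 1 with radius $2^ir$ and accuracy $\epsilon$.\\
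\textbf{Step 2.} Increase $i$ by one and return to Step 1.
\end{mdframed}

Under H1, define
\[
\Delta(r)=\min_{B(r)}f-f^*,\qquad\Gamma=8\cdot4^pK .
\]
We call a radius $r>0$ \emph{suitable} if $r\leq4R$ and $\Delta(\Gamma r)\leq\epsilon/2$. In particular, every $r\in[R/\Gamma,4R]$ is suitable.

\begin{corollary}\label{cor:sweep}
Under H1, Algorithm 2 started from a suitable radius satisfies $T_\epsilon(f)\leq C_pK^\beta$.
\end{corollary}

\begin{proof}
Let $k\geq0$ be the least integer with $\Delta(2^kr)\leq\epsilon/2$. Then $k\leq\lceil\log_2\Gamma\rceil$. Also $2^kr\leq4R$, because either $k=0$ or $2^{k-1}r<R$. By Theorem \ref{thm:ball}, the run with $i=k$ ends at an $\epsilon$-solution, and
\[
T_\epsilon(f)\leq C_p\Big[k+1+(4^qK)^\beta\sum_{l\geq0}2^{-lq\beta}\Big].
\]
The claim follows from $q\beta\geq2/3$ and $\ln K\leq K^\beta/\beta$.
\end{proof}

\begin{remark}\label{rem:known}
If $R$ is given, we can take $r=R$. If $\nu$ and $H$ are given, we can take $r=(\epsilon/H)^{1/q}=RK^{-1/q}$. Both radii are suitable. So either piece of information leads to a bound that does not depend on $n$.
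\end{remark}

\section{Universal tensor schemes}

We now look for a suitable radius. Assume that $\nabla f(0)\neq0$, and let $P=\Phi_{0,p}$. For each $r$ in $\mathcal D=\{2^k:k\in\mathbb Z\}$, choose a stationary point $z(r)$ of $P$ on $B(r)$, and let $s(r)=\|\nabla P(z(r))\|$. Stationarity means that
\begin{equation}\label{eq:kkt}
\nabla P(z(r))=-\frac{s(r)}{r}z(r),\qquad\text{and}\qquad\|z(r)\|=r\ \text{ if }s(r)>0 .
\end{equation}
All these objects are determined by one call of the oracle at the origin. We say that $r\in\mathcal D$ is \emph{accepted} if
\begin{equation}\label{eq:test}
\la\nabla f(z(r)),z(r)\ra<-\frac r2\|\nabla f(z(r))\| .
\end{equation}
This can be checked with one more call. For the analysis, we say that $r\in\mathcal D$ is \emph{reliable} if $Hr^{q-1}\leq s(r)/4$. By (\ref{eq:taylor}), a reliable radius satisfies
\begin{equation}\label{eq:rel}
\|\nabla f(z(r))-\nabla P(z(r))\|\leq\tfrac14s(r),\qquad\|\nabla f(z(r))\|\leq\tfrac54s(r).
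\end{equation}
The first lemma relates accepted, reliable and suitable radii.

\begin{lemma}\label{lem:test}
Under H1, the following statements hold.
\begin{itemize}
\item[(a)] Every reliable radius is accepted, and every accepted radius is less than $2R$.
\item[(b)] There is a least unreliable radius $\bar r\in\mathcal D$, and $\bar r<4R$.
\item[(c)] Every $r\in[\bar r,4R]$ is suitable.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $z=z(r)$ and $g=\nabla f(z)$. If $r$ is reliable, then $s(r)>0$, and (\ref{eq:kkt}) and (\ref{eq:rel}) give
\[
\la g,z\ra\leq-\tfrac34s(r)r<-\tfrac58s(r)r\leq-\tfrac r2\|g\|.
\]
If $r$ is accepted, then $0\geq\la g,x^*-z\ra>(r/2-R)\|g\|$, so $r<2R$.

(b) As $r\to0$, we have $s(r)\to\|\nabla f(0)\|>0$. So all small radii are reliable, while by (a) large ones are not. Since $\bar r/2$ is reliable, $\bar r<4R$.

(c) We may assume $r<R/\Gamma$. Since $\bar r$ is unreliable, $\|\nabla f(z(\bar r))\|\leq s(\bar r)+H\bar r^{q-1}\leq5H\bar r^{q-1}$. Using $\bar r\leq r\leq R$ and $q\geq2$, we get
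\[
\Delta(\Gamma r)\leq f(z(\bar r))-f^*\leq10H\bar r^{q-1}R\leq10K\epsilon\,\frac{\bar r}R\leq\frac{10K\epsilon}{\Gamma}\leq\frac\epsilon2 .\qedhere
\]
\end{proof}

The set $\mathcal D$ is infinite, so we cannot apply bisection to it directly. We keep only the radii at which the slope halves. Put $r_0=0$, $z_0=0$ and $s_0=\|\nabla f(0)\|$, and define
\begin{equation}\label{eq:corners}
r_{j+1}=\min\{r\in\mathcal D:\ r>r_j,\ s(r)\leq s_j/2\},\qquad z_{j+1}=z(r_{j+1}),\qquad s_{j+1}=s(r_{j+1}).
\end{equation}
If the set is empty, $r_{j+1}$ and all later radii are $+\infty$. Otherwise the minimum exists, also for $j=0$, because $s(r)\to s_0$ as $r\to0$. The finite terms satisfy $r_{j+1}\geq2r_j$ and $s_{j+1}\leq s_j/2$.

The next lemma is the main step. It uses both the convexity of $f$ and the fact that $P$ is a polynomial.

\begin{lemma}\label{lem:orth}
Assume H1. Let $i,l\geq1$ and $k=i+2l$, and suppose that $r_k<\bar r$. Then $z_i/r_i$ and $z_k/r_k$ are unit vectors, and
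\[
\left|\Big\la\frac{z_i}{r_i},\frac{z_k}{r_k}\Big\ra\right|\leq9p^22^{-l}.
\]
\end{lemma}

\begin{proof}
Let $j=i+l$. The radii $r_i$, $r_j$ and $r_k$ are reliable, which gives the first claim. By convexity and (\ref{eq:rel}), for $m\in\{i,j,k\}$ and $r\geq r_m$ we have
\begin{equation}\label{eq:lowerplane}
f(x)\geq f(z_m)-\tfrac52s_mr\qquad\text{for all }x\in B(r).
\end{equation}
Applying this with $m=i$ and then with $m=j$, we obtain
\[
f(z_i)\leq f(z_j)+\tfrac52s_ir_j\leq f(z_k)+\tfrac52(s_ir_j+s_jr_k).
\]
Let $x$ belong to the segment $[z_i,z_k]\subset B(r_k)$. Convexity and (\ref{eq:lowerplane}) with $m=k$ give
\[
-\tfrac52s_kr_k\leq f(x)-f(z_k)\leq\tfrac52(s_ir_j+s_jr_k).
\]
Moreover, $|P(x)-f(x)|\leq Hr_k^q\leq s_kr_k/4$. Consider the polynomial $\pi(t)=P(z_i+t(z_k-z_i))$. Since $r_j\leq2^{-l}r_k$ and $s_k\leq s_j\leq2^{-l}s_i$,
\[
\max_{[0,1]}\pi-\min_{[0,1]}\pi\leq\tfrac52(s_ir_j+s_jr_k)+3s_kr_k\leq8\cdot2^{-l}s_ir_k .
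\]
Markov's inequality \cite[Section 5.1]{BE} states that a polynomial of degree at most $p$ that is bounded by $1$ in absolute value on $[-1,1]$ has its derivative bounded there by $p^2$. After centering and rescaling, it yields $|\pi'(0)|\leq8p^22^{-l}s_ir_k$. On the other hand, (\ref{eq:kkt}) gives
\[
\pi'(0)=-s_i\Big(r_k\Big\la\frac{z_i}{r_i},\frac{z_k}{r_k}\Big\ra-r_i\Big).
\]
Hence the inner product is at most $8p^22^{-l}+r_i/r_k\leq9p^22^{-l}$ in absolute value.
\end{proof}

Consequently, only $\mathcal O(n\log p)$ of the radii (\ref{eq:corners}) matter. Put
\[
L=\lceil\log_2(20p^2)\rceil,\qquad J=2Ln+1 .
\]

\begin{lemma}\label{lem:count}
Under H1, we have $r_J\geq\bar r$.
\end{lemma}

\begin{proof}
Suppose that $r_J<\bar r$. Consider the $n+1$ unit vectors $z_i/r_i$ with $i=1,1+2L,\ldots,1+2Ln$. By Lemma \ref{lem:orth}, the absolute values of the off-diagonal entries in each row of their Gram matrix sum to at most
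\[
2\sum_{m\geq1}9p^22^{-Lm}\leq\frac{18p^2}{20p^2-1}<1 .
\]
So the matrix is nonsingular. This is impossible for $n+1$ vectors in $\R^n$.
\end{proof}

We can now state the universal method.

\begin{mdframed}
\noindent\textbf{Algorithm 3. Universal Tensor Method}\\[0.15cm]
\textbf{Step 0.} Given $\epsilon>0$, call the oracle at $0$. Stop if $\nabla f(0)=0$.\\
\textbf{Step 1.} Form $r_0,\ldots,r_J$ by (\ref{eq:corners}). Set $j:=0$ and $k:=J$.\\
\textbf{Step 2.} While $k>j+1$, repeat the following. Put $i=\lfloor(j+k)/2\rfloor$. If $r_i$ is finite and passes the test (\ref{eq:test}), set $j:=i$. Otherwise, set $k:=i$.\\
\textbf{Step 3.} For each of the numbers $r_j$, $r_{j+1}$, $\epsilon/s_j$ that is positive and finite, start a copy of Algorithm 2 from that radius. Let the copies call the oracle in turn.
\end{mdframed}

\begin{theorem}\label{thm:up}
For every $\epsilon>0$ and every $\nu\in[0,1]$ with $H_{f,p}(\nu)<+\infty$, Algorithm 3 satisfies
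\[
T_\epsilon(f)\leq\log_2n+C_p\max\{1,K_\nu(f,\epsilon)\}^{\frac2{3(p+\nu)-2}} .
\]
\end{theorem}

\begin{proof}
We may assume $x^*\neq0$. Then H1 holds with $R=\|x^*\|$ and $H=\max\{H_{f,p}(\nu),\epsilon/R^q\}$, and $K=\max\{1,K_\nu(f,\epsilon)\}$. Steps 0--2 make at most $1+\lceil\log_2J\rceil\leq\log_2n+C_p$ calls.

Throughout Step 2 we have $r_j<2R$ and $r_k\geq\bar r$. This is true at the start by Lemma \ref{lem:count}. It is preserved by Lemma \ref{lem:test}(a), since a radius that is not accepted is unreliable. No monotonicity of the test is needed. So Step 2 ends with
\[
r_j<2R,\qquad r_{j+1}\geq\bar r,
\]
and $z_j$ has been a test point. By Corollary \ref{cor:sweep}, it suffices to show that either $z_j$ is an $\epsilon$-solution or one of the three radii in Step 3 is suitable.

If $r_j\geq\bar r$, then $r_j$ is suitable by Lemma \ref{lem:test}. If $r_{j+1}=\bar r$, the same lemma shows that $r_{j+1}$ is suitable. In the remaining case, $r_j<\bar r<r_{j+1}$. Then (\ref{eq:corners}) implies $s(\bar r)>s_j/2$, and therefore
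\[
s_j<2s(\bar r)<8H\bar r^{q-1}\leq8\cdot4^pHR^{q-1}=\frac{\Gamma\epsilon}R .
\]
Also, either $j=0$ or $r_j$ is reliable. In both cases $s_j>0$ and $\|\nabla f(z_j)\|\leq\frac54s_j$, so that
\[
f(z_j)-f^*\leq\tfrac54s_j(r_j+R)\leq4s_jR .
\]
If $z_j$ is not an $\epsilon$-solution, the last two displays give $R/\Gamma<\epsilon/s_j<4R$. Hence $\epsilon/s_j$ is suitable.
\end{proof}

The calls in Step 2 use only gradients. If a range for the radius is known, the same test gives a bound in which the width of the range replaces $n$.

\begin{theorem}\label{thm:range}
Given $\epsilon>0$ and $0<r_-\leq r_+$, there is a deterministic method such that
\[
T_\epsilon(f)\leq\log_2\log_2(2r_+/r_-)+C_pK^\beta
\]
whenever H1 holds with $r_-\leq R\leq Kr_+$.
\end{theorem}

\begin{proof}
Perform Step 0 of Algorithm 3. Let $t_0$ be the largest element of $\mathcal D$ not exceeding $r_-$, and let $t_i=2^it_0$. Let $m\geq0$ be the least index with $t_m\geq r_+$, so that $m\leq\log_2(r_+/r_-)+2$. Apply Step 2 to the radii $t_i$, starting from $j=0$ and $k=m+1$. This takes at most $\lceil\log_2(m+1)\rceil\leq\log_2\log_2(2r_+/r_-)+3$ calls.

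At the end, $t_j<2R$, so $t_{j+1}<4R$. If $j=m$, then $t_{j+1}\geq r_+\geq R/\Gamma$. Otherwise $t_{j+1}$ was not accepted, so $t_{j+1}\geq\bar r$. In both cases $t_{j+1}$ is suitable, and we start Algorithm 2 from it.
\end{proof}

This covers the situation in which the H\"older constant is known but the exponent is not.

\begin{corollary}\label{cor:nuup}
Given $n$ and $\epsilon\in(0,1/2]$, there is a deterministic method such that
\[
T_\epsilon(f)\leq\min\{\log_2n,\ \log_2\log_2(1/\epsilon)\}+C_p\max\{1,\|x^*\|^q/\epsilon\}^\beta
\]
for all $f$ and $\nu\in[0,1]$ with $H_{f,p}(\nu)\leq1$.
\end{corollary}

\begin{proof}
Assumption H1 holds with $H=1$ and $R=\max\{\|x^*\|,\epsilon^{1/q}\}$. Since $R=(K\epsilon)^{1/q}$, we have $\epsilon^{1/p}\leq R\leq K\epsilon^{1/(p+1)}$. Apply Theorem \ref{thm:up} or Theorem \ref{thm:range}, according to which term of the minimum is smaller.
\end{proof}

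\section{Lower complexity bounds for universal methods}

We now show that the bisection in Algorithm 3 cannot be avoided. The hard functions share a quadratic part, which offers a decrease of $8\epsilon$ at each of up to $n$ widely separated scales. The $j$th function adds a weak radial penalty that makes all scales beyond the $j$th useless, so a method must identify $j$. The difficulty is that the value of a simple penalty at one distant point would reveal where the penalty begins. We therefore make the penalties merge with one another as the radius grows.

\subsection{Hard functions and Lower Complexity Bounds}

Fix $\epsilon>0$, $\kappa\in(0,1]$, $\rho_0>0$ and an integer $m$ with $1\leq m\leq n$. Let $c_p\geq1$ be the constant of Lemma \ref{lem:A3}, and put
\begin{equation}\label{eq:const}
\eta=\frac{\kappa}{8^{p+1}c_p},\qquad M=\frac{256}{\eta}.
\end{equation}
Let $\mathcal B$ be a family of integer intervals $[a,b]\subset\{0,\ldots,m-1\}$, called \emph{blocks}. We require that all singletons be blocks, and that any two blocks be nested or disjoint. Choose numbers $0=\sigma_0<\cdots<\sigma_{m-1}$ such that
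\begin{equation}\label{eq:sep}
\sigma_{b+1}\geq1+3\sigma_b-2\sigma_a\qquad\text{for every block }[a,b]\text{ with }b<m-1,
\end{equation}
and let $\rho_j=\rho_0M^{\sigma_j}$. With a block $I=[a,b]$ we associate the affine function
\[
\ell_I(s)=\lambda_I(s-\xi_I),\qquad\lambda_I=\frac{\rho_b}{\rho_a^2},\qquad\xi_I=\frac{\rho_b^3}{\rho_a^2}.
\]
Condition (\ref{eq:sep}) says that $\rho_{b+1}\geq M\xi_I$. In particular, $\rho_{j+1}\geq M\rho_j$.

Fix a $C^\infty$ probability density $\chi$ supported in $[1/4,1/2]$, and number the coordinates of $x$ from $0$ to $n-1$. For $j=0,\ldots,m-1$, define
\[
V_j(s)=\max\Big\{0,\ \max_{I\in\mathcal B:\,j\in I}\ell_I(s)\Big\},\qquad W_j(x)=\int V_j(t\|x\|)\chi(t)\,dt,
\]
\begin{equation}\label{eq:hard}
f_j(x)=\epsilon\left[8\sum_{i=0}^{m-1}\Big(1-\frac{x^{(i)}}{\rho_i}\Big)^2+\sum_{i=m}^{n-1}\big(x^{(i)}\big)^2+\eta W_j(x)\right].
\end{equation}
Let $R_j=8\rho_j$. We first check the smoothness of these functions.

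\begin{lemma}\label{lem:smooth}
Each $f_j$ is strongly convex and of class $C^\infty$, and
\[
H_{f_j,p}(\nu)R_j^{p+\nu}\leq\kappa\epsilon\qquad\text{for all }\nu\in[0,1].
\]
\end{lemma}

\begin{proof}
The function $V_j$ is convex and nondecreasing. If $j\in I=[a,b]$, then $\xi_I\geq\rho_b\geq\rho_j$ and
\[
\ell_I(s)\leq\frac{\lambda_Is^2}{4\xi_I}=\frac{s^2}{4\rho_b^2}\leq\frac{s^2}{4\rho_j^2}.
\]
So $V_j$ vanishes on $[0,\rho_j]$ and satisfies $V_j(s)\leq s^2/(4\rho_j^2)$. By Lemma \ref{lem:A3}, $W_j$ is convex and smooth, with $H_{W_j,p}(\nu)\leq c_p\rho_j^{-q}$. The rest of $f_j$ is a strongly convex quadratic. Its $p$th derivative is constant because $p\geq2$. Hence $H_{f_j,p}(\nu)R_j^q\leq8^qc_p\eta\epsilon\leq\kappa\epsilon$.
\end{proof}

Partition $\R^n$ into the shells
\[
Z_j=\{x:\ \rho_j/2\leq\|x\|<\rho_{j+1}/2\},\qquad j=0,\ldots,m-1,
\]
where the first inequality is omitted for $j=0$ and the second for $j=m-1$. The next lemma shows that no point solves two of our problems.

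\begin{lemma}\label{lem:loc}
The minimizer of $f_j$ lies in $B(R_j)$, and every $\epsilon$-solution of $f_j$ lies in $Z_j$.
\end{lemma}

\begin{proof}
Let $\bar x=(\rho_0,\ldots,\rho_j,0,\ldots,0)$. Then $\|\bar x\|\leq2\rho_j$, so $W_j(\bar x)=0$. For every $x$,
\[
8\sum_{j<i<m}\left[\Big(1-\frac{x^{(i)}}{\rho_i}\Big)^2-1\right]\geq-16\|x\|\sum_{j<i<m}\frac1{\rho_i}\geq-\frac{32\|x\|}{M\rho_j}=-\frac{\eta\|x\|}{8\rho_j}.
\]
Since $\{j\}$ is a block, $W_j(x)\geq V_j(\|x\|/4)\geq\|x\|/(4\rho_j)-1$. Therefore
\[
\frac{f_j(x)-f_j(\bar x)}{\epsilon}\geq8\Big(1-\frac{x^{(j)}}{\rho_j}\Big)^2+\frac{\eta\|x\|}{8\rho_j}-\eta .
\]
At the minimizer the left-hand side is nonpositive, which gives $\|x\|\leq8\rho_j$. At an $\epsilon$-solution it is at most $1$, so each of the first two terms on the right is at most $2$. This gives $x^{(j)}\geq\rho_j/2$ and $\|x\|\leq16\rho_j/\eta=M\rho_j/16$. Hence $x\in Z_j$.
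\end{proof}

By these two lemmas, $K_\nu(f_j,\epsilon)\leq\kappa$ for all $\nu$. The problems are trivial for a nonuniversal method. Indeed, let $\nu$ and $H$ be given with $H_{f_j,p}(\nu)\leq H\leq\epsilon/R_j^q$. Let $x^+$ minimize the model $\Phi_{0,p}(x)+\frac H{p!}\|x\|^q$ of \cite{GN}. By (\ref{eq:taylor}),
\begin{equation}\label{eq:onestep}
f_j(x^+)\leq\min_x\Big\{f_j(x)+\frac{2H}{p!}\|x\|^q\Big\}\leq f_j^*+\epsilon .
\end{equation}

The third lemma limits what one call reveals about $j$.

\begin{lemma}\label{lem:hide}
Let $x\in Z_i$.
\begin{itemize}
\item[(a)] The functions $f_j$ with $j>i$ coincide in a neighborhood of $x$.
\item[(b)] If $I=[a,b]$ is a block with $b<i$, the functions $f_j$ with $j\in I$ coincide in a neighborhood of $x$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $j>i$ we have $\|x\|<\rho_j/2$, and $W_j$ vanishes on $B(2\rho_j)$.

(b) Let $j\in I$ and $s\geq2\xi_I$. A block $I'$ containing $j$ either contains $I$ or is a proper subset of $I$. In the second case $\lambda_{I'}\leq\lambda_I/M$, so
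\[
\max\{0,\ell_{I'}(s)\}\leq\lambda_Is/2\leq\ell_I(s).
\]
Thus $V_j(s)=\max_{I'\supseteq I}\ell_{I'}(s)$, which does not depend on $j\in I$. Consequently, the functions $W_j$ with $j\in I$ coincide outside $B(8\xi_I)$. Finally, $\|x\|\geq\rho_{b+1}/2\geq M\xi_I/2>8\xi_I$.
\end{proof}

We are ready for the main lower bound. In it, the method may know $\epsilon$, $\kappa$ and the whole family (\ref{eq:hard}). Only the index $j$ is hidden.

\begin{theorem}\label{thm:low}
Let $p\geq2$, $n\geq1$, $\epsilon>0$ and $\kappa\in(0,1]$. There are $n$ strongly convex $C^\infty$ functions $f_j$ on $\R^n$, with $K_\nu(f_j,\epsilon)\leq\kappa$ for all $\nu\in[0,1]$, such that every randomized method with a local oracle satisfies
\[
\max_j\mathbb E\,T_\epsilon(f_j)\geq\log_2n-1 .
\]
Every deterministic method satisfies $\max_jT_\epsilon(f_j)\geq\log_2(n+1)$.
\end{theorem}

\begin{proof}
Take $m=n$, and let the blocks be the singletons and the intervals $[0,b]$. The numbers $\sigma_j=(3^j-1)/2$ satisfy (\ref{eq:sep}).

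Consider a deterministic method, and a set $S$ of indices for which its history so far is the same. We claim that the next $t$ test points contain an $\epsilon$-solution of $f_j$ for at most $2^t-1$ indices $j\in S$. This is clear for $t=0$. For $t\geq1$, the next test point is common to all $j\in S$, and it lies in some shell $Z_i$. By Lemma \ref{lem:loc}, it can solve only the problem with $j=i$. By Lemma \ref{lem:hide}, the answer is the same for all $j<i$, and it is the same for all $j>i$. By induction, at most $1+2(2^{t-1}-1)=2^t-1$ problems are solved. This proves the claim, and with it the deterministic bound.

Now let the method be randomized, and let $j$ be uniformly distributed. Conditioning on the seed, we get $\mathbb P(T_\epsilon(f_j)\leq t)\leq2^t/n$. Write $\log_2n=k+\phi$, with $k$ an integer and $\phi\in[0,1)$. Then
\[
\mathbb E\,T_\epsilon(f_j)\geq\sum_{t=0}^k\Big(1-\frac{2^t}n\Big)\geq k+1-2^{1-\phi}\geq k+\phi-1,
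\]
because $2^{1-\phi}\leq2-\phi$. Some index $j$ attains at least this average.
\end{proof}

In this family the ratio $R_{n-1}/R_0$ is doubly exponential in $n$. A different choice of blocks gives almost the same bound with a much narrower range.

\begin{theorem}\label{thm:lowrange}
Let $\epsilon>0$, $\kappa\in(0,1]$ and $0<r_-\leq r_+$, and let $M$ be given by (\ref{eq:const}). Let $h\geq0$ be an integer with
\begin{equation}\label{eq:h}
2^h\leq n,\qquad M^{(4^h-1)/3}\leq r_+/r_- .
\end{equation}
There are $2^h$ strongly convex $C^\infty$ functions $f_j$ on $\R^n$ and radii $R_j\in[r_-,r_+]$ with the following properties. The minimizer of $f_j$ lies in $B(R_j)$, and $H_{f_j,p}(\nu)R_j^{p+\nu}\leq\kappa\epsilon$ for all $\nu\in[0,1]$. Moreover, with any local oracle,
\[
\max_jT_\epsilon(f_j)\geq h+1\qquad\text{and}\qquad\max_j\mathbb E\,T_\epsilon(f_j)\geq\frac h2+1
\]
for every deterministic and every randomized method, respectively.
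\end{theorem}

\begin{proof}
Take $m=2^h$ and $\rho_0=r_-/8$. Let the blocks be the dyadic intervals $[c2^k,(c+1)2^k-1]$. If $j=\sum_id_i2^i$ is the binary expansion of $j$, put $\sigma_j=\sum_id_i4^i$.

To check (\ref{eq:sep}), let $[a,b]$ be a block of size $2^k$ with $b<m-1$. Then $\sigma_b-\sigma_a=(4^k-1)/3$. The expansion of $b$ ends in exactly $k'$ ones for some $k'\geq k$, so
\[
\sigma_{b+1}-\sigma_b=4^{k'}-\frac{4^{k'}-1}3=1+\frac{2(4^{k'}-1)}3\geq1+2(\sigma_b-\sigma_a).
\]
Also $\sigma_{m-1}=(4^h-1)/3$, so all $R_j$ lie in $[r_-,r_+]$.

Consider a deterministic method whose history so far is the same for all indices in a block $S$ of size $2^k$. We claim that its next $t$ test points solve at most
\[
F(k,t)=\sum_{l=0}^{t-1}\binom kl
\]
of these problems. We use induction on $t$, the case $t=0$ being clear. Let the next test point lie in $Z_i$. By Lemmas \ref{lem:loc} and \ref{lem:hide}, on any block that does not contain $i$ the answers coincide and no problem is solved. If $i\notin S$, the count is therefore at most $F(k,t-1)\leq F(k,t)$. If $i\in S$, then $S\setminus\{i\}$ is a union of blocks of sizes $1,2,\ldots,2^{k-1}$. The count is then at most
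\[
1+\sum_{k'=0}^{k-1}F(k',t-1)=1+\sum_{l=0}^{t-2}\binom k{l+1}=F(k,t).
\]
This proves the claim.

Since $F(h,h)<2^h$, the deterministic bound follows. For a randomized method and a uniform index $j$, we obtain
\[
\mathbb P(T_\epsilon(f_j)\leq t)\leq2^{-h}F(h,t)=\mathbb P(1+X\leq t),
\]
where $X$ is binomial with parameters $h$ and $1/2$. Hence $\mathbb E\,T_\epsilon(f_j)\geq1+h/2$.
\end{proof}

As a consequence, the exponent alone can hide the scale.

\begin{corollary}\label{cor:nulow}
Let $\epsilon\in(0,1/2]$. Consider the convex functions on $\R^n$ that satisfy
\begin{equation}\label{eq:nuclass}
H_{f,p}(\nu)\leq1\qquad\text{and}\qquad\|x^*\|^{p+\nu}\leq\epsilon
\end{equation}
for some $\nu\in[0,1]$. For every randomized method with a local oracle that is not given $\nu$, there is such a function with
\[
\mathbb E\,T_\epsilon(f)\geq\tfrac14\min\{\log_2n,\ \log_2\log_2(1/\epsilon)\}-C_p .
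\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:lowrange} with $\kappa=1$, $r_-=\epsilon^{1/p}$ and $r_+=\epsilon^{1/(p+1)}$. Each $R_j$ equals $\epsilon^{1/(p+\nu_j)}$ for some $\nu_j\in[0,1]$, and then $f_j$ satisfies (\ref{eq:nuclass}) with $\nu=\nu_j$. Here $M$ depends only on $p$, and $r_+/r_-=\epsilon^{-1/[p(p+1)]}$. So the largest $h$ allowed by (\ref{eq:h}) is at least $\min\{\log_2n,\frac12\log_2\log_2(1/\epsilon)\}-C_p$.
\end{proof}

Corollary \ref{cor:nuup} shows that this order is exact. If $\nu_j$ is revealed, the single step (\ref{eq:onestep}) with $H=1$ solves the problem.

\subsection{Discussion}

The second term in Theorem \ref{thm:up} has the order of the known lower bounds. For completeness, we repeat the chain argument of \cite{ASS,GN} in a form that covers local oracles and all $\nu\in[0,1]$. The links are flat near zero, as in \cite{DORN}. We claim no novelty for this lemma.

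\begin{lemma}\label{lem:chain}
Let $\epsilon>0$, $k\geq1$ and $n\geq2k$. For every deterministic method with a local oracle, there is a convex $C^\infty$ function with $T_\epsilon(f)>k$ and $K_\nu(f,\epsilon)\leq C_pk^{1/\beta}$ for all $\nu\in[0,1]$.
\end{lemma}

\begin{proof}
Fix a convex $C^\infty$ function $\varphi$ that vanishes on $(-\infty,1/2]$, with $\varphi(1)=2$ and with $\varphi''$ compactly supported. For orthonormal vectors $e_1,\ldots,e_k$, put
\[
f(x)=\frac\epsilon k\sum_{i=1}^k\varphi(y_{i-1}-y_i),\qquad y_0=k,\quad y_i=\la e_i,x\ra .
\]
This function is nonnegative and vanishes at $k\sum_ie_i$, so $\|x^*\|\leq k^{3/2}$. The linear part of the map $x\mapsto(y_{i-1}-y_i)_i$ has norm at most $2$. Hence $\|D^lf(x)\|\leq2^l\|\varphi^{(l)}\|_\infty\,\epsilon/k$ for $l\geq2$. Taking $l=p$ and $l=p+1$ gives $H_{f,p}(\nu)\leq C_p\epsilon/k$, and the bound on $K_\nu$ follows.

Choose $e_i$ orthogonal to $e_1,\ldots,e_{i-1}$ and to the first $i$ test points. The terms with index greater than $i$ then vanish near the $i$th test point. So the answer there depends only on $e_1,\ldots,e_i$, and the construction is consistent. At each of the first $k$ test points we have $y_k=0$, and Jensen's inequality gives $f\geq\epsilon\varphi(1)=2\epsilon$.
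\end{proof}

\begin{corollary}\label{cor:final}
Let $\epsilon>0$, $\nu\in[0,1]$, $K\geq1$ and $n\geq2K^\beta$. Let $\mathcal T$ be the least worst-case value of $T_\epsilon(f)$ that a deterministic method can achieve on the class $\{f:K_\nu(f,\epsilon)\leq K\}$. Then
\[
\max\{\log_2n,\ K^\beta/C_p\}\leq\mathcal T\leq\log_2n+C_pK^\beta .
\]
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:up} and \ref{thm:low} with Lemma \ref{lem:chain}. In the lemma take $k=\lfloor(K/C_p)^\beta\rfloor$, with the constant that appears there. If $k=0$, use $\mathcal T\geq1$.
\end{proof}

Theorem \ref{thm:low} applies to the adaptive schemes of \cite{GN}, and our functions satisfy both assumptions of that paper. It also applies when these schemes are preceded by any procedure that computes $H_0$ from calls of the oracle. No such procedure can turn their estimates into a bound on the total number of calls in terms of $p$, $\nu$ and $K_\nu(f,\epsilon)$ alone.

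The hypotheses behind the term $\log_2n$ cannot be dropped. By Remark \ref{rem:known}, the term disappears if either $R$ or the pair $(\nu,H)$ is given. It also disappears for functions with Lipschitz continuous gradients. Indeed, the proofs in Sections 3 and 4 remain valid for $p=\nu=1$. In that case $P$ is affine, so $r_1=+\infty$ and Step 2 of Algorithm 3 makes no calls. For $p\geq2$, by contrast, the H\"older constants ignore a quadratic part of $f$, and a quadratic can carry $n$ different scales. These scales must be far apart for the loss to be large, as Theorem \ref{thm:range} shows.

Finally, Algorithm 3 needs $\epsilon$ as an input, like the universal gradient methods of \cite{NES15}. A deterministic method without this input has no bound in terms of $K_\nu$, even for $n=1$. To see this, fix a convex $C^\infty$ function $\psi$ with $\psi(t)=-t$ for $t\leq1$, with $\psi''$ compactly supported, and with a minimum below $-2$. For $f(t)=\rho\psi(t/\rho)$ and $\epsilon=\rho$, the number $K_\nu(f,\epsilon)$ does not depend on $\rho$. For any $k$, the first $k$ test points are the same for all large $\rho$. They lie below $\rho$, so none of them is an $\epsilon$-solution.

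\section{Conclusion}

For convex functions with H\"older continuous derivatives of order $p\geq2$, a method that is given only the target accuracy can attain the optimal power of $\epsilon$. It cannot attain the dimension-free bound of nonuniversal methods. The missing term is $\log_2n$, with leading coefficient one, and for bounded $K$ randomization saves at most an additive constant. If the H\"older constant is normalized to one and the exponent is unknown, the corresponding term has order $\min\{\log n,\log\log(1/\epsilon)\}$.

Our upper bounds concern information only. They assume exact stationary points of the auxiliary problems, and we have not bounded the arithmetic cost of forming the radii (\ref{eq:corners}). We have also not determined the leading coefficient of the doubly logarithmic term. For deterministic methods in large dimension, Theorems \ref{thm:range} and \ref{thm:lowrange} place it between $1/2$ and $1$.

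\appendix
\section{Auxiliary Results}

\subsection{Results for the tensor schemes}

The first lemma shows that Step 2 of Algorithm 1 can be carried out.

\begin{lemma}\label{lem:A1}
Let $G:\R^n\to\R$ be continuously differentiable, $v\in B(r)$ and $d>0$. Let $w$ be a stationary point of $G(\cdot)+\frac12\|\cdot-v\|^2$ on $\{x\in B(r):\|x-v\|\leq d\}$. Then $w=\Pi_r(v-\theta\nabla G(w))$ for some $\theta\in(0,1]$, with $\theta=1$ unless $\|w-v\|=d$.
\end{lemma}

\begin{proof}
The interiors of the two balls meet, so the normal cone of their intersection is the sum of their normal cones. Hence
\[
-\nabla G(w)-(w-v)=\mu(w-v)+\zeta,
\]
where $\zeta$ is normal to $B(r)$ at $w$, $\mu\geq0$, and $\mu=0$ unless $\|w-v\|=d$. With $\theta=1/(1+\mu)$, this reads $v-\theta\nabla G(w)-w=\theta\zeta$, which characterizes the projection.
\end{proof}

The second is the usual extragradient inequality (cf.\ \cite{NEM}).

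\begin{lemma}\label{lem:A2}
Let $w=\Pi_r(v-\tilde g)$ and $v^+=\Pi_r(v-g)$. Then, for all $x\in B(r)$,
\[
2\la g,w-x\ra\leq\|v-x\|^2-\|v^+-x\|^2+\|g-\tilde g\|^2-\|w-v\|^2 .
\]
\end{lemma}

\begin{proof}
The optimality conditions of the two projections give
\begin{align*}
2\la g,v^+-x\ra&\leq\|v-x\|^2-\|v^+-x\|^2-\|v-v^+\|^2,\\
2\la\tilde g,w-v^+\ra&\leq\|v-v^+\|^2-\|w-v^+\|^2-\|w-v\|^2 .
\end{align*}
Add these to $2\la g-\tilde g,w-v^+\ra\leq\|g-\tilde g\|^2+\|w-v^+\|^2$.
\end{proof}

\subsection{A result for the hard functions}

The last lemma bounds the derivatives of a smoothed radial penalty independently of the dimension. Recall that $\chi$ is a fixed $C^\infty$ probability density supported in $[1/4,1/2]$.

\begin{lemma}\label{lem:A3}
There is a constant $c_p\geq1$, independent of $n$, with the following property. Let $\rho>0$, and let $V$ be a convex nondecreasing function on $[0,\infty)$ that vanishes on $[0,\rho]$ and satisfies $V(s)\leq s^2/(4\rho^2)$. Then $W(x)=\int V(t\|x\|)\chi(t)\,dt$ is convex and of class $C^\infty$, it vanishes on $B(2\rho)$, and
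\[
H_{W,p}(\nu)\leq c_p\rho^{-(p+\nu)}\qquad\text{for all }\nu\in[0,1].
\]
\end{lemma}

\begin{proof}
For $t\in[1/4,1/2]$, the function $x\mapsto V(t\|x\|)$ is convex and vanishes on $B(2\rho)$. So the same holds for $W$. The substitution $s=t\|x\|$ gives
\[
W(x)=\int_\rho^\infty V(s)\,\Psi(x/s)\,\frac{ds}s,\qquad\Psi(y)=\frac{\chi(1/\|y\|)}{\|y\|},\quad\Psi(0)=0 .
\]
The function $\Psi$ is a fixed $C^\infty$ function of $\|y\|^2$, and it is supported in $\{2\leq\|y\|\leq4\}$. Differentiating along lines shows that $\|D^k\Psi\|\leq b_k$, with constants $b_k$ independent of $n$. Only $s\in[\|x\|/4,\|x\|/2]$ contribute to the integral. Thus $W$ is smooth, and we may differentiate under the integral sign.

For $k\geq2$ and $s\geq\rho$ we have $V(s)s^{-k}\leq\rho^{-k}/4$. Hence
\[
\|D^kW(x)\|\leq\frac{\ln2}4\,b_k\rho^{-k},\qquad k\geq2 .
\]
With $c_p=\max\{1,b_p,b_{p+1}\}$, it follows that
\[
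\|D^pW(x)-D^pW(y)\|\leq c_p\rho^{-p}\min\{1,\|x-y\|/\rho\}\leq c_p\rho^{-(p+\nu)}\|x-y\|^\nu .\qedhere
\]
\end{proof}

\end{document}
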